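\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,fullpage,natbib,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bOmega}{\bm{\Omega}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{The Exact Value of a Surrogate in Generalized Linear Models under Measurement Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that covariates and a surrogate $S$ are recorded for $N$ units, and that the response $Y$ of a generalized linear model can be measured for only $n$ of them. The usual optimal sampling methods use the surrogate through two conditional moments of $Y$, and their variance stays of order $1/n$ however large the pool is. We ask whether either feature is necessary when nothing is assumed about the surrogate. We show that, as the sampling fraction tends to zero, the minimax risk over all sequential labeling procedures equals the value of a classical A-optimal design problem. In this problem one label carries information $\kappa^2$, where $\kappa$ is the best constant in the inequality $\cov\{g(Y),Y\}\le\kappa\,E\sd\{g(Y)\mid S\}$, taken conditionally on the covariates. For a surrogate with additive normal error, the standard models fall into three classes. In linear and logistic regression, two moments suffice. In Poisson and binomial regression, a nonlinear transformation $g$ extracts more information from a label, but only a bounded amount. In gamma, inverse Gaussian and negative binomial regression, the information per label is unbounded: the minimax risk is of order $1/\{n\log^2(N/n)\}$, and we find its exact constant.
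\end{abstract}

\section{Introduction}

In many regression studies the covariates are cheap and the response is expensive. A hospital database may hold an error-prone version of a diagnosis, a number of episodes or a length of illness for every patient, while the correct value requires a chart review. The analyst must decide which $n$ of the $N$ records to review, and how to combine the reviewed records with the rest.

Without a surrogate, this is a problem of experimental design. \citet{zhang2021} derive A-optimal probabilities for the inverse probability weighted estimator in a generalized linear model (GLM), and \citet{chaudhuri2015} optimize the design for maximum likelihood. If the covariates are bounded, each label carries bounded information, so the variance is of order $1/n$ for every $N$. The faster rates of \citet{wang2019} come from selecting extreme values of unbounded covariates.

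A surrogate can improve both the estimator and the design. \citet{shen2025} assume a GLM for the response and allow the model for the surrogate to be wrong. They combine the augmented estimator of \citet{tong2020} with probabilities built from $E(Y\mid S,\bX)$ and $E(Y^2\mid S,\bX)$. For efficiently augmented estimators, the optimal probabilities are versions of Neyman allocation \citep{gilbert2014,chen2022,wang2023,zrnic2024}. \citet{chen2004} and \citet{yu2006} obtain the efficient estimator when only the conditional mean is modeled. Applied to a GLM, all of these estimating functions are linear in $Y$.

A GLM, however, specifies the whole distribution of the response. The model with a parametric response and an unrestricted surrogate goes back to \citet{pepe1992}. For a given design, its efficient score solves an operator equation of \citet{robins1994}, which usually has no closed form. Designs for efficient estimators are available for expensive covariates with small effects \citep{tao2020} and for misclassified binary data \citep{lotspeich2021}. The closest general result is that of \citet{chiba2026}. They use the operator equation to characterize optimal inclusion probabilities, bounded away from zero, for a scalar target. These works leave open how much a label can be worth when the pool is large, and whether its worth is bounded at all.

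We answer this question in the setting of \citet{shen2025}. Theorem~\ref{t1} identifies the minimax risk at each sampling fraction, allowing sequential designs and zero sampling probabilities. Its proof combines known tools, and it gives the later results their statistical meaning. Theorem~\ref{t2} eliminates the operator equation for large pools. The surrogate then enters through a single $L^1$ Poincar\'e-type constant, and we characterize when the untransformed response attains this constant. Theorems~\ref{t3} and~\ref{t4} classify the standard GLMs under additive error. In particular, for responses with exponential tails, all of the linear methods above have relative efficiency tending to zero as $n/N\to0$. This happens with bounded covariates and with a surrogate that is equally noisy everywhere.

\section{Set up}

Let $(\bX_i,S_i,Y_i)$, $1\le i\le N$, be i.i.d.\ with law $P$, and write $Z=(\bX,S)$. Given $\bX\in\mathbb R^p$, the response has density
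$$
\exp\{\theta y-b(\theta)\},\qquad \theta=\bbeta_0^\top\bX,
$$
with respect to a known non-degenerate measure $\nu$. In particular, any dispersion parameter is known. Put $\mu=b'(\theta)$. The surrogate takes values in a Euclidean space. The law of $\bX$ is unknown, and the law of $S$ given $(\bX,Y)$ is unknown and unrestricted. We assume throughout:
\begin{enumerate}
\item[(A)] $\bX$ is bounded, $E\bX\bX^\top$ is positive definite, and $\theta$ lies almost surely in a compact subset $\Theta_0$ of the interior of the natural parameter space.
\end{enumerate}

Fix $\rho\in(0,1)$ and let $n=\lfloor\rho N\rfloor$. A \emph{procedure} sees $Z_1,\dots,Z_N$, requests labels one at a time, and returns an estimate $\hat\bbeta$. Each request may depend on everything seen so far and on external randomization. Let $R_i=1$ if unit $i$ is labeled and $R_i=0$ otherwise. We require $E\sum_iR_i\le n$ under every law in the model.

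We compare procedures by their local asymptotic risk. For a bounded function $r(\bX,S,Y)$ with $E(r\mid\bX,Y)=0$ and small $t\in\mathbb R^p$, define
\begin{equation}\label{sub}
\frac{dP_{t,r}}{dP}=\exp\{t^\top\bX\,Y-b(\theta+t^\top\bX)+b(\theta)\}\,(1+t^\top\bX\,r).
\end{equation}
Under $P_{t,r}$ the GLM holds with coefficient $\bbeta_0+t$, and $r$ perturbs the law of the surrogate. The risk of a sequence of procedures is
$$
\mathcal R=\sup_{r}\,\sup_{c>0}\,\limsup_{N\to\infty}\,\sup_{\|t\|\le c/\sqrt n}E_{t,r}\min\{n\|\hat\bbeta-\bbeta_0-t\|^2,\,4c^2\}.
$$
For a regular estimator with a centered normal limit, $\mathcal R$ is the trace of the asymptotic covariance of $\sqrt n(\hat\bbeta-\bbeta_0)$. It therefore extends the A-optimality criterion.

For a transformation $g=g(\bX,Y)$ of the response, write
$$
\Gamma_g=\cov(g,Y\mid\bX),\qquad \sigma_g=\sd(g\mid Z),\qquad\bar\sigma_g=E(\sigma_g\mid\bX).
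$$
A \emph{design} is a function $\pi(Z)$ with values in $[0,1]$. We set $0/0=0$, and the trace of the inverse of a singular matrix is $+\infty$.

\section{Algorithm and Asymptotic Properties}

\subsection{General Algorithm}

The GLM determines $G_{\bbeta}(\bx)=E_{\bbeta}\{g(\bx,Y)\mid\bX=\bx\}$ for every $g$. Hence any transformation can replace $Y$ in an augmented estimating equation.

\begin{algorithm}[H]
\caption{Sampling and Estimation with a Transformed Response}
\begin{algorithmic}[1]
\Require A transformation $g$, an imputation $m(Z)$, a design $\pi>0$, and pilot estimates $\tilde\bbeta$, $\hat\bB$ computed from units $1,\dots,n_0$.
\State For $i>n_0$, label unit $i$ independently with probability $\pi_i=\pi(Z_i)$.
\State Put $\tilde g_i=m(Z_i)+R_i\{g(\bX_i,Y_i)-m(Z_i)\}/\pi_i$.
\State Return $\hat\bbeta=\tilde\bbeta+\hat\bB^{-1}(N-n_0)^{-1}\sum_{i>n_0}\bX_i\{\tilde g_i-G_{\tilde\bbeta}(\bX_i)\}$.
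\end{algorithmic}
\end{algorithm}

The estimating function is unbiased for every triple $(g,m,\pi)$. Its sandwich covariance is $\bSigma=\bB^{-1}\bOmega\bB^{-1}$, where
\begin{equation}\label{sand}
\bB=E(\Gamma_g\bX\bX^\top),\qquad
\bOmega=E\big[\{(g-G_{\bbeta_0})^2+(\pi^{-1}-1)(g-m)^2\}\bX\bX^\top\big].
\end{equation}

A good triple can be learned without smoothness assumptions. By a \emph{step function} we mean a finite rational combination of a constant and indicators of rectangles with rational corners. List all triples of step functions with $0<\pi\le1$, repeating entries if necessary, so that the $j$th triple satisfies $|g|,|m|,1/\pi\le j$.

\begin{algorithm}[H]
\caption{Joint Selection of the Transformation and the Design}
\begin{algorithmic}[1]
\State Label the first $n_0=\lceil N^{2/3}\rceil$ units and compute the maximum likelihood estimate $\tilde\bbeta$.
\State For the first $K=\lceil\log N\rceil$ triples, estimate $\bB$, $\bOmega$ and $E\pi$ by pilot averages, with $\tilde\bbeta$ in place of $\bbeta_0$.
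\State Among triples with $\hat E\pi\le\rho-1/K$ and $\|\hat\bB^{-1}\|\le K$, select one that minimizes $\tr\hat\bSigma$.
\State Run Algorithm 1. If a step is undefined, or a request would exceed $n$ labels, stop and return $0$.
\end{algorithmic}
\end{algorithm}

The purpose of the list is to show that the bounds below are attainable. In practice one would search over a small parametric family of triples.

\subsection{Minimax Optimality of $\hat\bbeta$}

Let $\mathcal H=\{h\in L^2(P):E(h\mid\bX,Y)=Y-\mu\}$. For a design $\pi$, define
$$
Q_\pi(h)=E\big[\{E(h\mid Z)\}^2+\pi\var(h\mid Z)\mid\bX\big],\qquad
J_\pi=\essinf_{h\in\mathcal H}Q_\pi(h),\qquad
\mathcal I_\pi=E(J_\pi\bX\bX^\top).
$$
The matrix $\mathcal I_\pi$ is the efficient information of \citet{robins1994}, written in variational form. Put
$$
V(\rho)=\rho\inf_{E\pi\le\rho}\tr\mathcal I_\pi^{-1}.
$$

\begin{theorem}\label{t1}
If (A) holds, then every procedure has $\mathcal R\ge V(\rho)$. Algorithm 2 has $\mathcal R=V(\rho)$, and its estimate satisfies $\sqrt N\,\hat\bSigma^{-1/2}(\hat\bbeta-\bbeta_0)\xrightarrow{d}N(0,\bI_p)$ under $P$.
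\end{theorem}

Thus $V(\rho)/n$ is the best achievable error. The remaining results describe $V(\rho)$ as $\rho\to0$.

\subsection{Weights and Transformations for a Large Pool}

Define
\begin{equation}\label{kappa}
\kappa(\bx)=\sup_g\frac{|\cov\{g(Y),Y\mid\bX=\bx\}|}{E[\sd\{g(Y)\mid Z\}\mid\bX=\bx]}\in(0,\infty],
\end{equation}
where $g$ ranges over the functions with finite variance given $\bX=\bx$. Let $\kappa_1=b''(\theta)/\bar\sigma_Y$ be the ratio at $g(y)=y$. Then $b''(\theta)\le\kappa_1^2\le\kappa^2$. For a function $\psi(\bX)\ge0$, let
$$
\Phi(\psi)=\inf\Big\{\tr\big(E[w\min(\psi,j)\bX\bX^\top]\big)^{-1}:\ w=w(\bX)\ge0,\ Ew\le1,\ j\ge1\Big\}.
$$
This is the value of the A-optimal design problem in which an observation at $\bx$ has information $\psi(\bx)\bx\bx^\top$. The truncation only serves to cover unbounded $\psi$. If $\psi$ is bounded, then $\Phi(\psi)>0$.

Call an estimator \emph{linear in the response} if it is based on independent sampling with $\pi>0$ and $E\pi\le\rho$, and its influence function has the form
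\begin{equation}\label{lin}
\varphi=\frac R\pi\,a(\bX)(Y-\mu)-\Big(\frac R\pi-1\Big)u(Z),\qquad E\{b''(\theta)a(\bX)\bX^\top\}=\bI_p.
\end{equation}
This class contains the estimator of \citet{shen2025} for every working model. It also contains the augmented score estimators and conditional mean estimators cited in Section 1. The A-criterion of such an estimator is $\rho E\|\varphi\|^2$.

\begin{theorem}\label{t2}
If (A) holds, then:
\begin{enumerate}[(i)]
\item $V(\rho)$ decreases to $\Phi(\kappa^2)$ as $\rho\downarrow0$.
\item If $\kappa_1$ is bounded, every estimator that is linear in the response has $\rho E\|\varphi\|^2\ge\Phi(\kappa_1^2)$, for every $\rho$.
\item Suppose that $\sigma_Y>0$ almost surely given $\bX=\bx$, and let $\xi=\{Y-E(Y\mid Z)\}/\sigma_Y$. Then $\kappa(\bx)=\kappa_1(\bx)$ if and only if $E(\xi\mid Y,\bX=\bx)$ is an affine function of $Y$.
\end{enumerate}
\end{theorem}

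In a large pool, therefore, the surrogate replaces the Fisher information $b''(\theta)$ of a label by $\kappa^2$. The proof shows that the limit in (i) is approached by the weights
\begin{equation}\label{design}
\pi=\min\{1,\ \rho\,w(\bX)\,\sigma_g/\bar\sigma_g\},
\end{equation}
where $g(\bx,\cdot)$ nearly attains \eqref{kappa} and $w$ nearly attains $\Phi(\kappa^2)$. This is Neyman allocation for a transformed response. The transformation may be a threshold, as Section~\ref{binom} shows.

\subsection{Surrogates with Additive Error}

We now evaluate the risk at laws satisfying the following condition.
\begin{enumerate}
\item[(B)] $S=a_0(\bX)+a_1(\bX)(Y+\epsilon)$ with $a_1(\bX)\ne0$. The error $\epsilon$ is independent of $(\bX,Y)$ and has a positive continuous density $\phi$, and $\phi(u)e^{c|u|}$ is bounded for every $c$.
\end{enumerate}
Normal errors satisfy (B). The condition describes the true law only. The model remains unrestricted, and Algorithm 2 makes no use of (B). Under (B), both $\kappa$ and $\kappa_1$ depend on $\bx$ only through $\theta$.

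\begin{theorem}\label{t3}
If (A) and (B) hold and the response is normal, binomial or Poisson, then $\kappa$ is bounded, so $\lim_{\rho\to0}V(\rho)>0$. If in addition $\epsilon$ is normal, then:
\begin{enumerate}[(i)]
\item $\kappa=\kappa_1$ for normal and Bernoulli responses.
\item $\kappa>\kappa_1$ at all but finitely many $\theta\in\Theta_0$ for Poisson responses, and for binomial responses with at least two trials.
\end{enumerate}
\end{theorem}

For responses with exponential tails, the answer changes. Let $\Lambda$ be Lebesgue measure on $\mathbb R$ or counting measure on $\mathbb Z$, and put
$$
M_s(u)=\int e^{u(s-y)}\phi(s-y)\,\Lambda(dy),\qquad
\omega(\theta)=\int_0^1\{M_s(\theta)M_s(-\theta)-M_s(0)^2\}^{1/2}\,ds.
$$
For Lebesgue measure this reduces to $\omega(\theta)^2=Ee^{\theta\epsilon}\,Ee^{-\theta\epsilon}-1$.

\begin{theorem}\label{t4}
If:
\begin{enumerate}[(i)]
\item conditions (A) and (B) hold;
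\item $\nu(dy)=\ell(y)\Lambda(dy)$, where $\ell$ is zero on $(-\infty,0)$ and positive $\Lambda$-almost everywhere on $[0,\infty)$;
\item $\ell(y)/y^\alpha$ has a finite positive limit as $y\to\infty$, for some $\alpha\in\mathbb R$;
\end{enumerate}
then $\kappa_1$ is bounded, while
$$
\lim_{\rho\to0}\ V(\rho)\log^2(1/\rho)=\Phi\Big(\frac1{\theta^2\omega(\theta)^2}\Big)\in(0,\infty).
$$
\end{theorem}

Conditions (ii) and (iii) hold for the gamma and negative binomial families, with $\alpha$ equal to the shape minus one. They hold for the inverse Gaussian family with $\alpha=-3/2$. By Theorem~\ref{t2}(ii), every estimator that is linear in the response loses a factor of order at least $\log^2(N/n)$ in these models, whatever its sampling probabilities.

\section{Examples}

The calculations in this section are analytic and conditional on $\bX=\bx$.

\subsection{Logistic Regression}

Every function of a binary response is affine, so $\kappa=\kappa_1$ for any surrogate. If $f_0$ and $f_1$ are the densities of $S$ given $Y=0$ and $Y=1$, then $\bar\sigma_Y=b''(\theta)^{1/2}\int\sqrt{f_0f_1}$. Hence
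$$
\kappa^2=b''(\theta)\Big/\Big(\int\sqrt{f_0f_1}\Big)^2.
$$
The large-pool value of a phenotyping algorithm is thus determined by its Hellinger affinity.

\subsection{Linear Regression}

If $Y\sim N(\theta,1)$ and $\epsilon\sim N(0,\tau^2)$, then $\sigma_Y^2=\tau^2/(1+\tau^2)$. Theorem~\ref{t3} gives $\kappa^2=1+\tau^{-2}$. The weights \eqref{design} do not depend on $S$, so the surrogate is needed only at the estimation stage.

\subsection{Poisson Regression}

The gap between $\kappa$ and $\kappa_1$ can be very large. Let $S=Y+\epsilon$ with $\epsilon\sim N(0,\tau^2)$, and take $g=e^{uY}$. The Cauchy--Schwarz inequality gives
$$
\bar\sigma_g^2\le Ee^{uS}\cdot E\big\{e^{-uS}(e^{uY}-e^{uS-u^2\tau^2/2})^2\big\}=(Eg)^2(e^{u^2\tau^2}-1),
$$
while $\Gamma_g=\mu(e^u-1)Eg$. We choose $u=\tau^{-2}$. To bound $\kappa_1$, keep only the values $Y=0,1$ in the variance identity \eqref{pair} of the Appendix, which gives $\bar\sigma_Y\ge\mu^{1/2}e^{-\mu-1/(8\tau^2)}$. Therefore
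$$
\kappa^2\ge\mu^2(e^{1/\tau^2}-1),\qquad\kappa_1^2\le\mu\,e^{2\mu+1/(4\tau^2)}.
$$
The ratio grows exponentially in $\tau^{-2}$. Realizing this gain requires a correspondingly large pool, since no procedure can do better than labeling all $N$ units.

\subsection{Binomial Regression}\label{binom}

Let $Y$ be binomial with $d$ trials and success probability $q$, and let $p_k=P(Y=k)$. Suppose that the record overstates the count by one with probability $\lambda\in(0,1)$, independently of $Y$, and is otherwise correct. With $\nabla g(k)=g(k+1)-g(k)$,
$$
\bar\sigma_g=\sum_{k<d}\sqrt{\lambda(1-\lambda)p_kp_{k+1}}\,|\nabla g(k)|,\qquad
\Gamma_g=\sum_{k<d}q(d-k)p_k\nabla g(k).
$$
The supremum in \eqref{kappa} is the largest ratio of corresponding coefficients. Hence
$$
\kappa^2=\frac{q(1-q)}{\lambda(1-\lambda)}\max_{k}\,(d-k)(k+1).
$$
It is attained by $g=1\{Y>\lfloor d/2\rfloor\}$. The weights \eqref{design} then spend every label on the single surrogate value $S=\lfloor d/2\rfloor+1$, whatever $q$ and $\lambda$ are.

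\subsection{Gamma Regression}

With only an intercept and $\epsilon\sim N(0,\tau^2)$, Theorem~\ref{t4} gives
$$
V(\rho)\sim\frac{\theta^2(e^{\tau^2\theta^2}-1)}{\log^2(1/\rho)}
$$
for every shape parameter. Informally, the pool holds more than $n$ units near the level $T\approx\log(N/n)/|\theta|$. Labeling $n$ of them corrects the surrogate there, and estimates the tail mass of $Y$ with relative error of order $n^{-1/2}$. That mass is roughly $e^{\theta T}$, so the error in $\theta$ is of order $1/(T\sqrt n)$. The lower bound shows that no other use of the labels improves the constant.

\section{Conclusion}

For a correctly specified GLM and a large pool, the value of an arbitrary surrogate is the constant $\kappa$ in \eqref{kappa}. Two conditional moments determine it in logistic regression and in the jointly normal linear model. In other models, the transformation of the response should be chosen together with the design. For responses with exponential tails, this changes the order of the risk.

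The results have three limitations. First, $N\to\infty$ is taken before $\rho\to0$, and we do not claim uniformity over all sequences with $n/N\to0$. Second, we have not studied finite-sample performance, and the convergence in Theorem~\ref{t4} may be slow. Third, the gains over linear estimators depend on the assumed response distribution, and in Theorem~\ref{t4} on its tail. \citet{lumley2017} shows that model-based gains in two-phase studies can be erased by misspecification that is hard to detect. How much of the gain survives when the GLM is only approximately correct remains open.

\newpage
\section*{Appendix}

\subsection*{Notation and Preliminaries}

Let $\Pi=E(\cdot\mid Z)$ and $v_g=\var(g\mid\bX)$. Constants $C$ may change from line to line.

\begin{lemma}\label{l1}
\begin{enumerate}[(a)]
\item For bounded $a(\bX)\ge0$, $E(aJ_\pi)=\inf_{h\in\mathcal H}E\{aQ_\pi(h)\}$. Moreover, $J_\pi$ is nondecreasing in $\pi$, $J_1=b''(\theta)$, and $J_{\lambda\pi}\ge\lambda J_\pi$ for $\lambda\in[0,1]$.
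\item If $\pi$ is bounded away from zero, there is a square-integrable $g(\bX,Y)$ with $E(g\mid\bX)=0$ and
$$J_\pi=\Gamma_g=E\{(\Pi g)^2+\sigma_g^2/\pi\mid\bX\}.$$
\item If $v_g<\infty$, $w\ge0$ and $Ew\le1$, then the design \eqref{design} satisfies $E\pi\le\rho$ and
$$J_\pi\ge\frac{\rho w\,\Gamma_g^2}{\bar\sigma_g^2+\rho wv_g}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Two members of $\mathcal H$ can be pasted along any event determined by $\bX$. The family $\{Q_\pi(h)\}$ is therefore closed under minima, and it contains a sequence decreasing to $J_\pi$. This proves the first claim. The others follow from the definition of $Q_\pi$.

For the remaining parts, suppose that $E(g\mid\bX)=0$ and $h\in\mathcal H$. Then
$$\Gamma_g=E(gh\mid\bX)=E\{\Pi g\,\Pi h+\cov(g,h\mid Z)\mid\bX\}.$$
Provided that $\pi>0$ wherever $\sigma_g>0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{weak}
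\Gamma_g^2\le Q_\pi(h)\,E\{(\Pi g)^2+\sigma_g^2/\pi\mid\bX\}.
\end{equation}

(b) The operator $D=\Pi+\pi^{-1}(1-\Pi)$ on $L^2(P)$ is bounded, self-adjoint and at least the identity. Its compression to the functions of $(\bX,Y)$ is therefore invertible. So there is a $g$ with $E(Dg\mid\bX,Y)=Y-\mu$; this is the equation of \citet{robins1994}. Put $h_*=Dg\in\mathcal H$. Since $\Pi h_*=\Pi g$, we have $E(g\mid\bX)=0$ and
$$
Q_\pi(h_*)=E\{(\Pi g)^2+\sigma_g^2/\pi\mid\bX\}=E(gh_*\mid\bX)=\Gamma_g.
$$
By \eqref{weak}, $Q_\pi(h)\ge\Gamma_g$ for every $h\in\mathcal H$.

(c) The budget bound is immediate, and the inequality is trivial where $w=0$. Elsewhere, center $g$ and insert $\sigma_g^2/\pi\le\sigma_g^2+\sigma_g\bar\sigma_g/(\rho w)$ into \eqref{weak}.
\end{proof}

By (a), $V(\rho)$ is finite and nondecreasing in $\rho$. Replacing $\pi$ by $(1-\delta)\pi+\delta\rho/2$ reduces $J_\pi$ by at most the factor $1-\delta$. Hence the infimum defining $V(\rho)$ may be restricted to designs that are bounded away from zero and have $E\pi<\rho$. We call these \emph{interior} designs.

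\subsection*{Proof of Theorem 1 (Minimax Risk)}

\paragraph{A least favorable submodel.}
We use the following case of the theorem of \citet{sion1958}. Let a real function be defined on a product of two convex sets, the first of which is compact. If it is convex and lower semicontinuous in its first argument, and concave and continuous in its second, then the infimum over the first commutes with the supremum over the second.

The designs with $E\pi\le\rho$ form a convex, weak* compact subset of $L^\infty$. For a $p\times p$ matrix $\bA$, put
$$
F(\pi,\bA,h)=2\tr\bA-E\{\|\bA\bX\|^2Q_\pi(h)\}.
$$
This function is affine and continuous in $\pi$, and concave and continuous in $h$. By Lemma~\ref{l1}(a), $\sup_hF=2\tr\bA-\tr(\bA\mathcal I_\pi\bA^\top)$. This supremum is convex and lower semicontinuous in $\pi$ and concave in $\bA$, and its supremum over $\bA$ is $\tr\mathcal I_\pi^{-1}$. Two applications of Sion's theorem give
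$$
V(\rho)/\rho=\sup_{\bA}\inf_\pi\sup_hF=\sup_{\bA}\sup_h\inf_\pi F.
$$
The continuity in $h$ is uniform over $\pi$, and bounded functions are dense in $\{r\in L^2:E(r\mid\bX,Y)=0\}$. Given $\delta>0$, we can therefore fix $\bA$ and $h=Y-\mu+r$, with $r$ bounded, such that $\inf_\pi F\ge V(\rho)/\rho-\delta$.

Use the submodel \eqref{sub} with this $r$, and let $\mathcal L_t$ be its likelihood ratio. The score is $\bX h_t$, where
$$h_t=Y-b'(\theta+t^\top\bX)+r/(1+t^\top\bX r).$$
Put $W_t=\|\bA\bX\|^2\var_t(h_t\mid Z)$, let $\lambda\ge0$ be an upper $\rho$-quantile of $W_0$, and define
$$
\Psi(t)=E_t\big[\|\bA\bX\|^2\{E_t(h_t\mid Z)\}^2\big]+\lambda\rho+E_t(W_t-\lambda)_+.
$$
By the Neyman--Pearson lemma, $\sup_\pi E(\pi W_0)=\lambda\rho+E(W_0-\lambda)_+$. Hence
\begin{equation}\label{lf}
2\tr\bA-\Psi(0)\ge V(\rho)/\rho-\delta.
\end{equation}
The function $\Psi$ is continuous at $0$. Indeed, with $z_j=E(\mathcal L_th_t^j\mid Z)$,
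$$
\Psi(t)=\lambda\rho+E\Big[\|\bA\bX\|^2z_1^2/z_0+\big\{\|\bA\bX\|^2(z_2-z_1^2/z_0)-\lambda z_0\big\}_+\Big].
$$
The integrand is at most $Cz_2$. By (A), $\mathcal L_t(1+h_t^2)$ has an integrable envelope near $t=0$, so dominated convergence applies.

\paragraph{Lower bound.}
The next calculation is standard for sequential designs; see \citet{armstrong2022}. At each stage of a procedure, the unrequested responses are conditionally independent given the history, with laws $P_{t,r}(\cdot\mid Z_i)$. The conditional expectation of the full-data score given the observed data is therefore
$$
U_t=\sum_i\bX_iE_t(h_{t,i}\mid Z_i)+\sum_iR_i\bX_i\{h_{t,i}-E_t(h_{t,i}\mid Z_i)\}.
$$
The first sum has centered i.i.d.\ terms. Taken in the order of the requests, the second sum is a martingale given $Z_1,\dots,Z_N$. Since $R_iW_{t,i}\le\lambda R_i+(W_{t,i}-\lambda)_+$, the budget constraint yields
$$E_t\|\bA U_t\|^2\le N\Psi(t).$$

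We finish with the van Trees argument \citep{gill1995}. Take a continuously differentiable density supported on the unit ball, with finite Fisher information. Rescale it to a prior $q_N$ on $\{\|t\|\le c/\sqrt n\}$. Let $\hat t$ be the projection of $\hat\bbeta-\bbeta_0$ onto this ball, so that $n\|\hat t-t\|^2$ is at most the loss in $\mathcal R$. Put $U=U_t+\nabla\log q_N(t)$. Since $E_tU_t=0$ and $\partial E_t\hat t/\partial t^\top=E_t(\hat tU_t^\top)$, integration by parts gives $E\{(\hat t-t)U^\top\}=\bI_p$ under the joint law. Expanding $E\|\hat t-t-\bA U/N\|^2\ge0$, we obtain
$$
NE\|\hat t-t\|^2\ge2\tr\bA-\sup_{\|t\|\le c/\sqrt n}\Psi(t)-C/c^2.
$$
Let $N\to\infty$, then $c\to\infty$, and then $\delta\to0$. By \eqref{lf}, $\mathcal R\ge V(\rho)$.

\paragraph{Upper bound.}
For an interior design, take $g$ from Lemma~\ref{l1}(b) and $m=\Pi g$. Then \eqref{sand} gives $\bB=\bOmega=\mathcal I_\pi$. Approximate $g$, $m$ and $\pi$ in $L^2$ by step functions, keeping the designs uniformly bounded away from zero. It follows that, for every $\delta>0$, some fixed triple in the list has
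\begin{equation}\label{good}
E\pi<\rho,\qquad\bB\text{ nonsingular},\qquad\rho\tr\bSigma\le V(\rho)+\delta.
\end{equation}

Now work under $P_N=P_{t_N,r}$, for any $r$ and any $t_N=O(N^{-1/2})$. Put $\bbeta_N=\bbeta_0+t_N$, and write $\tilde O(a)$ for $O_p(aK^C)$. The pilot estimate satisfies $\tilde\bbeta-\bbeta_N=O_p(n_0^{-1/2})$. For the first $K$ triples, $G_{\bbeta}$ and its first two derivatives are $O(K)$ near $\bbeta_0$, and $\nabla G_{\bbeta}=\bX\cov_{\bbeta}(g,Y\mid\bX)$. By Chebyshev's inequality and a union bound, all the pilot estimates in step 2 are within $\tilde O(n_0^{-1/2})$ of their values under $P_N$. These values in turn are within $\tilde O(N^{-1/2})$ of their values under $P$.

Let $\bB_N$ and $\bSigma_N$ be the matrices of the selected triple under $P_N$. With probability tending to one, the triple \eqref{good} is eligible in step 3, and the selected triple satisfies $\|\bB_N^{-1}\|\le2K$ and $E_N\pi\le\rho-1/(2K)$. Consequently
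$$
\hat\bSigma-\bSigma_N=\tilde O(n_0^{-1/2}),\qquad\rho\tr\bSigma_N\le V(\rho)+\delta+o_p(1).
$$
The number of requests is at most $n_0+N\{\rho-1/(2K)\}+O_p(\sqrt N)$, which is below $n$ with probability tending to one. A Taylor expansion gives
$$
\hat\bbeta-\bbeta_N=\frac1{N-n_0}\sum_{i>n_0}\bB_N^{-1}\bX_i\{\tilde g_i-G_{\bbeta_N}(\bX_i)\}+\tilde O(n_0^{-1}).
$$
The remainder is $o_p(N^{-1/2})$. Given the pilot, the summands are i.i.d.\ and centered, with covariance $\bSigma_N$. The loss is bounded and uniformly continuous, so $\mathcal R\le V(\rho)+\delta$ for every $\delta>0$.

Finally, take $t_N=0$. We have $\bOmega\ge E(v_g\bX\bX^\top)$, so the matrix Cauchy--Schwarz inequality gives $\bSigma_N\ge\{Eb''(\theta)\bX\bX^\top\}^{-1}$. The summands are bounded by a power of $K$. Lyapunov's theorem, applied conditionally on the pilot, gives the normal limit. \qed

\subsection*{Proof of Theorem 2 (Large Pools)}

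(i) Let $\pi$ be an interior design, take $g$ from Lemma~\ref{l1}(b), and put $w=E(\pi\mid\bX)/\rho$. Where $\kappa$ is finite,
$$
J_\pi^2=\Gamma_g^2\le\kappa^2\bar\sigma_g^2\le\kappa^2E(\pi\mid\bX)E(\sigma_g^2/\pi\mid\bX)\le\kappa^2\rho wJ_\pi.
$$
Also $J_\pi\le b''(\theta)$, and $w$ is bounded away from zero. Thus $J_\pi\le\rho w\min(\kappa^2,j)$ for some $j$, and $V(\rho)\ge\Phi(\kappa^2)$.

For the converse, fix $w$, $j$ and $\delta\in(0,1)$, and put $\psi=(1-\delta)\min(\kappa^2,j)$. For fixed $\bx$, both $\Gamma_g$ and $\bar\sigma_g$ are continuous in $g\in L^2$. The supremum in \eqref{kappa} can therefore be taken over the countably many step functions, which also shows that $\kappa$ is measurable. Let $g(\bx,\cdot)$ be the first step function with $\Gamma_g^2>\psi\bar\sigma_g^2$. By Lemma~\ref{l1}(c), the designs \eqref{design} satisfy $\liminf_{\rho\to0}J_\pi/\rho\ge w\psi$ almost surely. Dominated convergence, applied to $\min(J_\pi/\rho,w\psi)$, gives
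$$
\limsup_{\rho\to0}V(\rho)\le\tr\{E(w\psi\bX\bX^\top)\}^{-1}.
$$
Now take the infimum over $w$, $j$ and $\delta$.

(ii) Again put $w=E(\pi\mid\bX)/\rho$. Taking the variance of \eqref{lin} given $(Z,R)$, and then using the Cauchy--Schwarz inequality, we get
$$
\rho E\|\varphi\|^2\ge\rho E(\|a\|^2\sigma_Y^2/\pi)\ge E\{\|b''(\theta)a\|^2/(w\kappa_1^2)\}\ge2\tr\bA-E(w\kappa_1^2\|\bA\bX\|^2)
$$
for every $\bA$. The last step uses the constraint in \eqref{lin} and the inequality $\|u\|^2/k\ge2u^\top v-k\|v\|^2$. The supremum over $\bA$ is at least $\Phi(\kappa_1^2)$.

(iii) Condition on $\bX=\bx$. We have $E\xi=0$ and $E(\xi Y)=\bar\sigma_Y$. If $E(\xi\mid Y)$ is affine, it therefore equals $(Y-\mu)/\kappa_1$. Then
$$|\Gamma_g|/\kappa_1=|E(g\xi)|=|E\cov(g,\xi\mid Z)|\le\bar\sigma_g$$
for every $g$, so $\kappa=\kappa_1$.

Conversely, suppose that $\kappa=\kappa_1$. For each $g\in L^2$, the function $u\mapsto\kappa_1\bar\sigma_{Y+ug}-\Gamma_{Y+ug}$ is nonnegative and vanishes at $u=0$. Since $|\sigma_{Y+ug}-\sigma_Y|\le|u|\sigma_g$, we may differentiate under the expectation at $u=0$. This gives $\kappa_1E(g\xi)=E\{g(Y-\mu)\}$ for every $g$, so $E(\xi\mid Y)=(Y-\mu)/\kappa_1$. \qed

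\subsection*{Proof of Theorem 3 (Light Tails)}

All quantities depend on $Z$ only through the $\sigma$-field it generates, so we may take $S=Y+\epsilon$. In this proof and the next we condition on $\bX$, and constants are uniform over $\theta\in\Theta_0$. Let $F$ now denote the law of $Y$, and let $f_S$ be the density of $S$. Then
\begin{equation}\label{pair}
f_S(s)^2\sigma_g(s)^2=\frac12\iint\{g(y)-g(y')\}^2\phi(s-y)\phi(s-y')\,F(dy)F(dy').
\end{equation}
Put $p_k=P(\lfloor Y\rfloor=k)$. For the families in Theorems~\ref{t3} and~\ref{t4}, the set $\{k:p_k>0\}$ is an interval of integers containing $0$. On this set, for some $c>0$,
\begin{equation}\label{geom}
p_j\le Cp_ke^{-c|j-k|}\qquad\text{whenever $k$ lies between $0$ and $j$}.
\end{equation}
For the binomial family this is trivial. For the normal and Poisson families, the ratios of successive $p_k$ tend to zero in the tails. In Theorem~\ref{t4}, $p_k\asymp(1+k)^\alpha e^{\theta k}$ with $\theta<0$.

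Let $k^-$ equal $k-2$ for $k\ge2$, $k+2$ for $k\le-2$, and $0$ otherwise. The next lemma is a weighted Hardy inequality, in the spirit of \citet{muck1972}.

\begin{lemma}\label{l2}
For $g\in L^2(F)$, let $g_0=E(g\mid\lfloor Y\rfloor=0)$. Then, for $i=0,1$,
$$
E\{(1+|Y|)^i|g-g_0|\}\le C\sum_{k:p_k>0}(1+|k|)^i(p_k/p_{k^-})^{1/2}\,E[\sigma_g1\{\lfloor S\rfloor=k\}].
$$
\end{lemma}

\begin{proof}
Let $\Delta(j,k)$ be the $L^2$ norm of $g(Y')-g(Y'')$, where $Y'$ and $Y''$ are independent and have the laws of $Y$ given $\lfloor Y\rfloor=j$ and given $\lfloor Y\rfloor=k$. The density $\phi$ is bounded below on $[-3,3]$. Restrict the integral in \eqref{pair} to $\lfloor y\rfloor=k$ and $\lfloor y'\rfloor=k^-$, take square roots, and integrate over $s\in[k,k+1)$. This gives
\begin{equation}\label{edge}
(p_kp_{k^-})^{1/2}\Delta(k,k^-)\le C\,E[\sigma_g1\{\lfloor S\rfloor=k\}].
\end{equation}
By Jensen's inequality, $E(|g-g_0|\mid\lfloor Y\rfloor=j)\le\Delta(j,0)$. By the triangle inequality, $\Delta(j,0)$ is at most the sum of $\Delta(k,k^-)$ along the chain $k=j,j^-,\dots,0$. Multiply by $(1+|j|)^ip_j$ and sum over $j$. By \eqref{geom}, the total coefficient of $\Delta(k,k^-)$ is at most $C(1+|k|)^ip_k$. Now apply \eqref{edge}.
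\end{proof}

For the three families of Theorem~\ref{t3}, $(1+|k|)^2p_k/p_{k^-}$ is bounded. Indeed, the binomial support is finite, the normal ratio decays exponentially, and the Poisson ratio is $p_k/p_{k-2}=\mu^2/\{k(k-1)\}$. Lemma~\ref{l2} gives
$$|\Gamma_g|=|E\{(g-g_0)(Y-\mu)\}|\le C\bar\sigma_g.$$
So $\kappa$ is bounded, and Theorem~\ref{t2}(i) gives a positive limit for $V(\rho)$.

Now let $\epsilon\sim N(0,\tau^2)$; a nonzero mean can be absorbed into $a_0$. For a Bernoulli response, $E(\xi\mid Y)$ is automatically affine. For a normal response it is affine because $(\xi,Y)$ is jointly normal. Theorem~\ref{t2}(iii) proves (i).

For (ii), the law of $Y$ given $S=s$ has masses proportional to $\nu\{k\}e^{-k^2/(2\tau^2)}e^{kz}$, where $z=\theta+s/\tau^2$. Let $m(z)$ and $v(z)$ be its mean and variance. These functions do not depend on $\theta$. Put
$$
\xi_k(u)=\frac{k-m(u+k/\tau^2)}{v(u+k/\tau^2)^{1/2}},\qquad\Xi=\xi_0-2\xi_1+\xi_2.
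$$
Then $E(\xi\mid Y=k)=E\xi_k(U)$, where $U\sim N(\theta,\tau^{-2})$. This expectation converges absolutely for every real $\theta$, because $E\xi^2=1$ and $p_k>0$. Hence $\theta\mapsto E\,\Xi(U)$ is analytic on $\mathbb R$. By Theorem~\ref{t2}(iii), it vanishes wherever $\kappa=\kappa_1$.

If it had infinitely many zeros in $\Theta_0$, it would vanish identically. Completeness of the normal location family and continuity of $\Xi$ would then give $\Xi\equiv0$. However, $m(z)\sim v(z)\sim ce^z$ as $z\to-\infty$, for some $c>0$. Therefore
$$
\lim_{u\to-\infty}\sqrt c\,e^{u/2}\,\Xi(u)=2e^{-1/\tau^2}-2e^{-1/(2\tau^2)}\ne0,
$$
which is a contradiction. \qed

\subsection*{Proof of Theorem 4 (Exponential Tails)}

Put $\eta=-\theta>0$, $L=\log(1/\rho)$ and $\psi=(\eta\omega)^{-2}$. The function $s\mapsto M_s(u)$ is invariant under shifts by elements of the support of $\Lambda$. Also,
\begin{equation}\label{cosh}
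M_s(\eta)M_s(-\eta)-M_s(0)^2=\iint[\cosh\{\eta(y-y')\}-1]\,\phi(s-y)\phi(s-y')\,\Lambda(dy)\Lambda(dy').
\end{equation}
Thus $\omega$ is positive and continuous on $\Theta_0$, and $0<\Phi(\psi)<\infty$. Applying \eqref{edge} with $g(y)=y$ and $k=2$ bounds $\bar\sigma_Y$ from below. So $\kappa_1$ is bounded.

For a large integer $T$, let $f_T=\ell(T)e^{-\eta T-b(\theta)}$, and let $F_T$ be the law of $Y-T$ divided by $f_T$. By conditions (ii) and (iii),
\begin{equation}\label{shift}
\frac{dF_T}{d\Lambda}(y)\to e^{-\eta y}\ \text{ locally uniformly as }T\to\infty,\qquad F_T([k,k+1))\le Ce^{(\eta+1)|k|}.
\end{equation}
The bound uses $\{(1+T+k)/(1+T)\}^\alpha\le(1+|k|)^{|\alpha|}$ for $k\ge-T$.

\paragraph{Upper bound.}
Fix a positive integer $H$, and take $g(y)=e^{\eta(y-T)}1\{T\le y<T+H\}$. By \eqref{shift}, $\Gamma_g\sim f_TTH$ and $v_g=O(f_T)$ as $T\to\infty$. Moreover,
$$
\bar\sigma_g=f_T\int(z_0z_2-z_1^2)^{1/2}\,ds,
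$$
where
$$
z_0(s)=\int\phi(s-y)F_T(dy),\qquad z_j(s)=\int_{[0,H)}e^{j\eta y}\phi(s-y)F_T(dy)\quad(j=1,2).
$$
By (B) and \eqref{shift}, $z_0\le Ce^{(\eta+1)|s|}$ and $z_2\le C_He^{-(\eta+2)|s|}$. Define $M_{s,H}$ as $M_s$ with the integral restricted to $y\in[0,H)$. Then $z_0\to e^{-\eta s}M_s(\eta)$, $z_1\to M_{s,H}(0)$ and $z_2\to e^{\eta s}M_{s,H}(-\eta)$. By dominated convergence,
$$
\bar\sigma_g/f_T\to\omega^{(H)}:=\int\{M_s(\eta)M_{s,H}(-\eta)-M_{s,H}(0)^2\}^{1/2}\,ds.
$$
For $u\in\{0,-\eta\}$, condition (B) gives
$$|M_{s,H}(u)-1_{[0,H)}(s)M_s(u)|\le Ce^{-\min(|s|,|s-H|)},$$
with $C$ free of $H$. Since $|\sqrt a-\sqrt{a'}|\le|a-a'|^{1/2}$, it follows that $\omega^{(H)}=H\omega+O(1)$ as $H\to\infty$.

Fix $w$ and $\delta\in(0,1)$. Choose $H$ with $H/\omega^{(H)}\ge(1-\delta)/\omega$ on $\Theta_0$, and take $T=\lfloor(1-\delta)L/\eta\rfloor$. Then $f_T=\rho^{1-\delta+o(1)}$, so $\rho v_g/f_T^2\to0$. By Lemma~\ref{l1}(c), the designs \eqref{design} satisfy
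$$
\liminf_{\rho\to0}\frac{J_\pi}{\rho L^2}\ge(1-\delta)^4w\psi\qquad\text{almost surely}.
$$
Dominated convergence, as in the proof of Theorem~\ref{t2}(i), gives $\limsup L^2V(\rho)\le\Phi(\psi)$.

\paragraph{A sharp weighted inequality.}
We claim that for every $\delta>0$ there is a constant $C_\delta$ such that, for all $g\in L^2(F)$,
\begin{equation}\label{key}
|\Gamma_g|\le E\{W(S)\sigma_g\},\qquad W(s)=(1+\delta)s_+/\omega+C_\delta.
\end{equation}

For $A\ge1$, define $M^A_s$ as $M_s$ with $\phi1_{[-A,A]}$ in place of $\phi$. Put
$$
d_s=\{M_s^A(\eta)M_s^A(-\eta)-M_s^A(0)^2\}^{1/2},\qquad\omega_A=\int_0^1d_s\,ds.
$$
The identity \eqref{cosh} for the truncated density shows that $d_s$ is bounded away from zero and that $\omega_A\uparrow\omega$. The convergence is uniform on $\Theta_0$ by Dini's theorem. Define the bounded function
$$
\chi(u)=1\{|u|\le A\}\,\frac{M_u^A(\eta)e^{-\eta u}-M_u^A(0)}{d_u}.
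$$
Using $M^A_{s-y}=M^A_s$ for $y$ in the support of $\Lambda$, direct expansion gives
\begin{align*}
\int\chi(s-y)\,\phi(s-y)\,\Lambda(dy)&=d_s,\\
\int\chi(s-y)\,e^{\eta(s-y)}\phi(s-y)\,\Lambda(dy)&=0,\\
\int\chi(s-y)^2e^{\eta(s-y)}\phi(s-y)\,\Lambda(dy)&=M_s^A(\eta)\le M_s(\eta).
\end{align*}
Integrating the first identity over $s\in[0,1)$ gives $E\chi(\epsilon)=\omega_A$. By \eqref{shift} and (B), for $j=1,2$,
$$
E\{\chi(\epsilon)^j\mid S=T+s\}=\frac{\int\chi(s-y)^j\phi(s-y)F_T(dy)}{\int\phi(s-y)F_T(dy)}
\to\frac{\int\chi(s-y)^je^{\eta(s-y)}\phi(s-y)\Lambda(dy)}{M_s(\eta)},
$$
uniformly in $s\in[0,1)$ and $\theta\in\Theta_0$. The limit is $0$ for $j=1$ and at most $1$ for $j=2$. Since $Y\ge0$, we also have $\chi(\epsilon)=0$ whenever $S<-A$. For any $\zeta>0$, the variable $h=S\chi(\epsilon)$ therefore satisfies
$$
|E(h\mid S)|\le\zeta S_++C_1,\qquad\sd(h\mid S)\le(1+\zeta)S_++C_1.
$$
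Here and below, $C_1,C_2,C_3$ may depend on $\zeta$ and $A$.

Since $E(h\mid Y)=\omega_AY+E\{\epsilon\chi(\epsilon)\}$,
$$
\omega_A\Gamma_g=\cov(g,h)=E\cov(g,h\mid S)+E\big[(g-g_0)\{E(h\mid S)-Eh\}\big].
$$
The first term is at most $E[\{(1+\zeta)S_++C_1\}\sigma_g]$ in absolute value. Since $E(S_+\mid Y)\le Y+E|\epsilon|$, the second is at most $E\{(\zeta Y+C_2)|g-g_0|\}$. The ratios $p_k/p_{k^-}$ are bounded, so Lemma~\ref{l2} with $i=0$ and $i=1$ bounds this by $E\{(C\zeta S_++C_3)\sigma_g\}$. The constant $C$ depends on neither $\zeta$ nor $A$. Choosing $A$ large and $\zeta$ small proves \eqref{key}.

\paragraph{Lower bound.}
Let $\pi$ be an interior design, and take $g$ from Lemma~\ref{l1}(b). By \eqref{key} and the Cauchy--Schwarz inequality, $J_\pi^2\le E(\pi W^2\mid\bX)\,J_\pi$. Thus $J_\pi\le E(\pi W^2\mid\bX)$.

Put $s_*=(1+\delta)L/\eta$. The quantity $\theta+\eta/(1+\delta)$ is negative and bounded away from zero, so
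$$
E[W^21\{S>s_*\}\mid\bX]\le e^{-L}E\{W^2e^{\eta S/(1+\delta)}\mid\bX\}\le C\rho,
$$
where $C$ depends on $\delta$. For all sufficiently small $\rho$ we have $W(s_*)^2\le(1+\delta)^6L^2\psi$ and $C\le\delta L^2\psi$. Hence, uniformly over interior designs,
$$
J_\pi\le W(s_*)^2E(\pi\mid\bX)+C\rho\le(1+\delta)^7\rho L^2\psi\,w,\qquad w=\frac{E(\pi\mid\bX)/\rho+\delta}{1+\delta}.
$$
Since $Ew\le1$, we obtain $L^2V(\rho)\ge(1+\delta)^{-7}\Phi(\psi)$. Letting $\rho\to0$ and then $\delta\to0$ completes the proof. \qed

\end{document}
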